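# Identifiability and Sharp Rates for Estimating a Truncated Normal Distribution of Random Parameters in a Diffusion Model for a Transdermal Alcohol Biosensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pooled least squares estimator of the distribution of the random diffusivity and gain in a diffusion model for transdermal ethanol transport. Its consistency has been known only under an identifiability hypothesis, and without a rate. For the family fitted in practice, a bivariate normal truncated to an unknown rectangle, we show that the nine parameters are identifiable exactly when the correlation parameter $r$ is nonzero. We then bound the error uniformly over a compact parameter set. We assume a correctly specified model, bounded noise covariance, bounded nonnegative inputs with integrals bounded away from zero, and a sampling interval below a fixed threshold. With $n$ readings, the error is of order $\min\{1,n^{-1/2}|r|^{-6}\}$ when the rectangle stays away from the axes. For fixed $r\neq0$, it is of order $n^{-1/4}$ when only the gain interval starts at zero, and of order $1/\log n$ when the diffusivity interval does. For Gaussian noise, and away from additional constraints on the parameters, all three rates are locally minimax optimal. The Galerkin estimator attains them with mesh width $O(n^{-1/4})$.

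## 1. Introduction

A transdermal biosensor records the ethanol that reaches the surface of the skin. The relation between this transdermal alcohol concentration (TAC) and the blood alcohol concentration varies with the wearer, the device and the environment. Sirlanci et al. [13] describe this variation by a diffusion equation with a random diffusivity $q_1$ and a random input gain $q_2$. They estimate the law $\pi_\rho$ of $q=(q_1,q_2)$ by fitting the mean output to data pooled from several drinking episodes.

Suppose that each of $\nu$ episodes is observed at the times $t_j=jT/M$, $j=1,\dots,M$, and put $n=\nu M$. The data and the estimator are

$$V_{ij}=(Y_\rho)_{ij}+\varepsilon_{ij},\qquad \hat\rho\in\arg\min_{\tilde\rho\in\mathcal R}\sum_{i,j}\big(V_{ij}-(Y_{\tilde\rho})_{ij}\big)^2,\tag{1.1}$$

where $(Y_\rho)_{ij}$ is the mean output in episode $i$ at time $t_j$. In the computations of [13], $Y_\rho$ is replaced by a Galerkin approximation. The law $\pi_\rho$ used there is a normal law with means $\mu_1,\mu_2$, standard deviations $\sigma_1,\sigma_2$ and correlation $r$, conditioned on an unknown rectangle $[a_1,b_1]\times[a_2,b_2]$.

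Theorem 5.1 of [13] states that the undiscretized estimator is consistent as $\nu,M\to\infty$. It assumes that the true parameter is an interior point and is the unique minimizer of the limiting criterion (Assumption (e) there). Theorem 4.1 of [13], proved in [14], gives subsequential convergence of the Galerkin estimates for fixed data. Nonparametric versions are developed in the Prohorov metric framework [3,4], and the consistency theorem of [3] again assumes a unique minimizer. Asymptotic normality is proved in [1] for a deterministic $q$ and a fixed discretization. Truncated normal laws with unknown bounds are estimated in [5], but from direct samples. To our knowledge, Assumption (e) has not been decided for the truncated normal population model, and no rate has been published for it.

We decide this assumption and find the rates. Under Assumptions (a)–(d) of Section 5, which are those listed in the abstract, we prove the following.

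1. Within the truncated normal family, $\rho$ is identifiable if and only if $r\ne0$.
2. If $a_1$ and $a_2$ are bounded away from zero, then $|\hat\rho-\rho|=O_P(\min\{1,n^{-1/2}|r|^{-6}\})$ uniformly. At a fixed interior point with $r\neq0$ and i.i.d. errors, $\hat\rho$ is asymptotically normal.
3. For fixed $r\ne0$, the rate is $n^{-1/4}$ if $a_1>0=a_2$, and $1/\log n$ if $a_1=0$. These boundary cases lie outside the theory of [13], although the fit reported there has $a_1=a_2=0$.
4. For Gaussian errors, these rates are optimal wherever $\mathcal R$ imposes no local constraint beyond $a_1,a_2\ge0$. If $\mathcal R$ has an interior point with $r=0$, uniformly consistent estimation over $|r|\ge r_n$ is possible exactly when $nr_n^{12}\to\infty$.

Either $\nu$ or $M$ may stay bounded, and the upper bounds include the Galerkin error. We also give a necessary and sufficient condition for consistency, as $M\to\infty$, in any compact weakly continuous family. The main step is to find nine coordinates in which the map from parameters to mean outputs is bi-Lipschitz, uniformly up to $r=0$ and up to the axes.

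Several ideas come from other settings. Kalai, Moitra and Valiant [10] count sign changes under Gaussian convolution to show that six moments identify a mixture of two Gaussians, and Hardt and Price [8] obtain a twelfth power sample size for that problem. Integration by parts against test functions that vanish at truncation points is used in Stein's method of moments [7]. Lipschitz stability is derived from injectivity and compactness in [6]. Slow rates caused by singular information and weak identification are studied in [12] and [2]. The peeling, linearization and two-point arguments of Section 5 are standard [17,9,16].

The paper is organized as follows. Section 2 studies the convolution kernel of the model. Section 3 proves identifiability and stability for truncated normal parameters, and Section 4 bounds the Galerkin error. Section 5 contains the main statistical theorems. Section 6 applies them to the fit reported in [13], and Section 7 contains concluding remarks.

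We fix $T,B,U>0$ and $0<u_*\le UT$. The vector $q$ takes values in $(0,B]\times[0,B]$, and all inputs belong to

$$\mathcal U=\Big\{u\in L^\infty(0,T):\ 0\le u\le U,\ \int_0^Tu\,dt\ge u_*\Big\}.$$

Inputs may change with $M$, so zero order hold inputs are allowed. For arrays we write $\langle f,g\rangle_n=n^{-1}\sum_{i,j}f_{ij}g_{ij}$, with norm $\|\cdot\|_n$. The norm of $L^2(0,T)$ is $\|\cdot\|_2$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $T,B,U,u_*$, $\mathcal R$ and the noise level. They do not depend on $\nu$, $M$, the inputs or the mesh. A hat on a function denotes its Laplace transform.

## 2. The Distributed Parameter Model and its Convolution Kernel

The model of [13] is

$$\varphi_t=q_1\varphi_{\eta\eta}\ \ (0<\eta<1),\qquad q_1\varphi_\eta(t,0)=\varphi(t,0),\qquad q_1\varphi_\eta(t,1)=q_2u(t),\tag{2.1}$$

with $\varphi(0,\cdot)=0$ and output $\varphi(t,0)$. Write $x=q_1$. Taking Laplace transforms shows that the output is $q_2\,y_u(t;x)$, where $y_u(\cdot\,;x)=k_x*u$ and

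$$\hat k_x(s)=\frac1{\cosh z+xz\sinh z}=F(xz,e^{-z}),\qquad z=\sqrt{s/x},\qquad F(X,R)=\frac{2R}{1+X+(1-X)R^2}.\tag{2.2}$$

If $\operatorname{Re}X\ge0$ then $|1-X|\le|1+X|$. Hence, for $\operatorname{Re}X\ge0$ and $|R|\le R_0<1$,

$$|F|\le \frac{C|R|}{|1+X|},\qquad|\partial_XF|\le C|R|,\qquad|\partial_RF|\le C,\tag{2.3}$$

with $C$ depending only on $R_0$.

**Lemma 2.1** Each $k_x$ is a probability density on $(0,\infty)$. It extends holomorphically to $\operatorname{Re}t>0$, with local bounds that are uniform in $x\in(0,B]$. Moreover,

$$k_x(t)\asymp(xt)^{-1/2}e^{-1/(4xt)},\qquad0<x\le B,\ 0<t\le T.\tag{2.4}$$

**Proof** The function $1/\hat k_x$ is entire of order $1/2$ and equals $1$ at $s=0$. Its zeros $-\omega_j<0$ are the eigenvalues of the self-adjoint generator of (2.1). Hadamard's theorem gives $\hat k_x(s)=\prod_j(1+s/\omega_j)^{-1}$ with $\sum1/\omega_j<\infty$. Thus $k_x$ is the density of a convergent sum of independent exponential variables, and it is positive for $t>0$.

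By (2.3), the inversion contour can be moved to the parabola $s=p^2$, $\operatorname{Re}p=p_0$, for any $p_0>0$:

$$k_x(t)=\frac1{\pi i}\int_{\operatorname{Re}p=p_0}e^{tp^2}p\,\hat k_x(p^2)\,dp.$$

For $p_0=1$, the factor $\hat k_x(p^2)$ is bounded uniformly in $x\le B$. This gives the holomorphic extension and joint continuity in $(x,t)$. Choosing instead the contour $z=1/(2xt)+i\xi$, and writing $X=xz$, we obtain

$$k_x(t)=\frac2\pi e^{-1/(4xt)}\int_{\mathbb R}e^{-xt\xi^2}\frac X{1+X}\big(1+O(e^{-1/(xt)})\big)\,d\xi.$$

Since $\operatorname{Re}X=1/(2t)$, we have $|X/(1+X)|\le1$ and $\operatorname{Re}(X/(1+X))\ge1/(1+2T)$. This proves (2.4) for small $xt$. The remaining pairs $(x,t)$ form a compact set, on which continuity and positivity suffice. ∎

By (2.4), $k$ extends continuously by zero to $[0,B]\times[0,T]$. The functions $k_x(t-\cdot)1_{[0,t]}$ therefore form a compact subset of $L^1(0,T)$. Since $\mathcal U$ is weak\* sequentially compact, we obtain the following property.

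**(K)** Every sequence in $\mathcal U$ has a subsequence along which $y_u$ converges uniformly on $[0,T]\times[0,B]$ to $y_{u_\infty}$, for some $u_\infty\in\mathcal U$.

**Lemma 2.2** Let $u\in\mathcal U$ and let $m$ be a finite signed measure on $(0,B]$. If $\int y_u(t;x)\,m(dx)=0$ for all $t\in[0,T]$, then $m=0$.

**Proof** Let $K=\int k_x\,m(dx)\in L^1(0,\infty)$. Titchmarsh's theorem [15] states that if $K*u=0$ on $[0,T]$, then $K$ and $u$ vanish a.e. on initial intervals whose lengths sum to at least $T$. As $u\ne0$, $K$ vanishes on an interval. By analyticity, $K\equiv0$.

Suppose $m\neq0$. Let $\tilde m$ be its image under $\ell=x^{-1/2}$, and let $\ell_*=\min\operatorname{supp}\tilde m>0$. For $\operatorname{Re}p\ge1$, (2.2) gives

$$\tfrac12\hat k_x(p^2)=\frac{\ell}{\ell+p}e^{-p\ell}\big(1+O(e^{-2\ell\operatorname{Re}p})\big).$$

Define

$$G(w)=\int_{\ell\le w}\ell e^{-\ell(w-\ell)}\,\tilde m(d\ell),\qquad H(w)=\int_{\ell\le w}\ell\,\tilde m(d\ell).$$

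Since $\hat K=0$,

$$\hat G(p)=\int\frac\ell{\ell+p}e^{-p\ell}\,\tilde m(d\ell)=O\big(|p|^{-1}e^{-3\ell_*\operatorname{Re}p}\big).$$

Thus $e^{3\ell_*p}\hat G(p)$ lies in the Hardy space $H^2$ of $\operatorname{Re}p>1$. By the Paley–Wiener theorem, $G=0$ a.e. on $[0,3\ell_*]$. Integration by parts gives

$$G(w)=H(w)-\int_{\ell_*}^wH(\ell)\,\partial_\ell e^{-\ell(w-\ell)}\,d\ell.$$

Gronwall's inequality and right continuity now give $H=0$ on $[\ell_*,3\ell_*)$. This contradicts $\ell_*\in\operatorname{supp}\tilde m$. ∎

Let $y(x)$ denote the array $(y_{u_i}(t_j;x))_{i,j}$. The next lemma controls small diffusivities, where uniform coercivity is lost.

**Lemma 2.3** For $0<x\le B$, $0\le a<b\le B$ and $0\le t<t'\le T$:

i. $ce^{-C/x}\le\|y(x)\|_n\le Cx^{-1/2}e^{-1/(4Tx)}$;

ii. $\big\|\int_a^by(x)\,dx\big\|_n\asymp\int_a^b\|y(x)\|_n\,dx$;

iii. $y_u(t;x)\le C\sqrt{x/(t'-t)}\;y_u(t';x)$.

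**Proof** The upper bound in (i) follows from (2.4). Put $t_*=u_*/(4U)$, and let $y^\sharp$ be the part of $y_u(t;x)=\int_0^t k_x(\theta)u(t-\theta)\,d\theta$ that comes from $\theta\ge t_*$. Since $\int_0^{T-2t_*}u\ge u_*/2$, (2.4) gives

$$y^\sharp\ge cx^{-1/2}e^{-1/(4xt_*)}\ \text{ on }[T-t_*,T],\qquad 0\le y_u-y^\sharp\le Cx^{-1/2}e^{-1/(4xt_*)}\ \text{ on }[0,T].$$

At least a fraction $t_*/T$ of the sampling times lie in $[T-t_*,T]$. This proves (i), and it shows that $\|y^\sharp(x)\|_n\asymp\|y(x)\|_n$.

For (ii), let $\ell=\min\{b-a,b^2/(2B)\}$. For $x\le b$ and $\theta\le T$,

$$\frac{k_x(\theta)}{k_b(\theta)}\le C\sqrt{b/x}\;e^{-(1/x-1/b)/(4T)}\le Ce^{-(b-x)/(8Tb^2)}.$$

Hence $\int_a^b\|y(x)\|_n\,dx\le C\ell\|y(b)\|_n$. For $x\in[b-\ell,b]$ we have $1/x-1/b\le1/B$, so $k_x(\theta)\ge ck_b(\theta)$ for $t_*\le\theta\le T$. Therefore $\int_a^by(x)\,dx\ge c\ell\,y^\sharp(b)$ entrywise. Together with the triangle inequality, these bounds prove (ii).

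Finally, if $\theta'=\theta+t'-t\le T$, then

$$\frac{k_x(\theta)}{k_x(\theta')}\le C\theta^{-1/2}e^{-(t'-t)/(4Tx\theta)}\le C\sqrt{x/(t'-t)}.$$

Integrating against $u\ge0$ gives (iii). ∎

## 3. Systems with Truncated Normal Random Parameters

For a law $\pi_\rho$, define the gain-weighted marginal and the mean kernel by

$$m_\rho(E)=\int q_21_E(q_1)\,d\pi_\rho,\qquad K_\rho=\int k_x\,m_\rho(dx).$$

Then $Y_\rho=\int y(x)\,m_\rho(dx)$. By Lemma 2.2, two laws have the same mean output on $[0,T]$ if and only if they have the same $m_\rho$.

Let $\mathcal O$ be the set of truncated normal parameters

$$\rho=(a_1,b_1,a_2,b_2,\mu_1,\mu_2,\sigma_1,\sigma_2,r),\qquad0\le a_i<b_i,\quad\sigma_i>0,\quad|r|<1.$$

Let $\mathcal R\subset\mathcal O$ be compact, with $b_1,b_2\le B$ on $\mathcal R$. Put $\alpha=a_2/b_2$. On $[a_1,b_1]\times[\alpha,1]$, the density of $(q_1,q_2/b_2)$ is proportional to

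$$e^{e_1x+e_2x^2+\kappa xw}\phi(w),\qquad\phi(w)=e^{\lambda_1w+\lambda_2w^2}.$$

The coefficients $(e_1,e_2,\kappa,\lambda_1,\lambda_2)$ correspond diffeomorphically to $(\mu_1,\sigma_1,r,\mu_2/b_2,\sigma_2/b_2)$. In particular $r=\kappa/(2\sqrt{e_2\lambda_2})$, so $|r|\asymp|\kappa|$ on $\mathcal R$.

Set $v=\alpha^2$ and $\zeta=(v,\lambda_1,\lambda_2)$. Let $W$ have density proportional to $w\phi(w)$ on $[\alpha,1]$, with cumulant generating function $\psi_\zeta$ and cumulants $c_j(\zeta)$. Then $m_\rho(dx)=g(x)1_{[a_1,b_1]}(x)\,dx$, where

$$\log g(x)=e_0+e_1x+e_2x^2+\psi_\zeta(\kappa x)\tag{3.1}$$

and $e_0$ is determined by

$$b_2=e^{e_0}\,\frac{\int_{a_1}^{b_1}\int_\alpha^1e^{e_1x+e_2x^2+\kappa xw}\phi(w)\,dw\,dx}{\int_\alpha^1w\phi(w)\,dw}.\tag{3.2}$$

Thus $(a_1,b_1,\alpha,e_0,e_1,e_2,\kappa,\lambda_1,\lambda_2)$ is a smooth global coordinate system on $\mathcal O$. We call these the *natural coordinates*. For continuous $f$,

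$$\partial_v\int_{\sqrt v}^1f(w)w\phi(w)\,dw=-\tfrac12f(\alpha)\phi(\alpha).$$

Hence $\psi_\zeta$ and $c_j(\zeta)$ are $C^1$ in $\zeta\in[0,1)\times\mathbb R^2$, up to and including $v=0$.

Formula (3.1) defines $g$ on the whole line. Let $\gamma=(\gamma_0,\dots,\gamma_6)$, where $\gamma_j=(\log g)^{(j)}(0)$. Then

$$\gamma_0=e_0,\quad\gamma_1=e_1+\kappa c_1,\quad\gamma_2=2e_2+\kappa^2c_2,\quad(\gamma_j)_{j=3}^6=\Phi(\kappa,\zeta):=\big(\kappa^jc_j(\zeta)\big)_{j=3}^6.\tag{3.3}$$

The first two cumulants of $\kappa W$ are confounded with $e_1$ and $e_2$. The next four always suffice to recover $(\kappa,\zeta)$.

**Lemma 3.1** On the set $\kappa\ne0$, $\zeta\in[0,1)\times\mathbb R^2$:

i. $(c_3,c_4,c_5)\ne0$;

ii. $\Phi$ is injective;

iii. the derivative of $\Phi$ is invertible at every point.

**Proof** A nonzero function with at most $k$ sign changes cannot be orthogonal to all polynomials of degree at most $k$, because one such polynomial has the same sign pattern. We also use Descartes' rule of signs [11]: the two-sided Laplace transform of such a function, if everywhere convergent, has at most $k$ real zeros.

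Below, $L$ denotes a polynomial of degree at most one, and $Q$ one of degree at most two. On an interval where $L_1,L_2>0$, the difference $L_1e^{Q_1}-L_2e^{Q_2}$ vanishes identically or has at most three zeros. Indeed, the third derivative of $\log(L_1/L_2)+Q_1-Q_2$ is $2(L_1'/L_1)^3-2(L_2'/L_2)^3$. This has no zero unless $L_1/L_2$ is constant, so Rolle's theorem applies, and the constant case is immediate. Now consider functions $Le^Q1_I$, with $L>0$ inside the interval $I$. Counting also the two endpoints of the common interval, the difference of two such functions has at most five sign changes.

(i) If $c_3=c_4=c_5=0$, then $W$ shares its first five moments with a normal variable. The difference of the two densities is nonzero and has at most five sign changes, a contradiction.

(ii) Let $X_1,X_2$ be variables of the form $\kappa W$ with equal cumulants of orders three to six. Their densities have the form $|w|e^{Q(w)}1_I(w)$. Order them so that $\omega=\operatorname{Var}X_2-\operatorname{Var}X_1\ge0$. Let $f_1$ be the density of $X_1$ plus an independent $N(0,\omega)$ variable. Let $f_2=L_2e^{Q_2}1_{I_2}$ be the density of $X_2+d$, with $d$ chosen to match the means. Then $f_1-f_2$ is orthogonal to all polynomials of degree at most six.

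If $\omega=0$, the preceding count gives $f_1=f_2$. The analytic continuations of these densities vanish only at $0$ and at $d$ respectively, so $d=0$. Thus $X_1$ and $X_2$ have the same law. This law determines $\kappa$, the endpoint of its support farthest from zero, and then $\zeta$.

Suppose $\omega>0$. Then

$$H(w):=e^{w^2/(2\omega)}f_1(w)=\int e^{w\xi/\omega}L_1(\xi)e^{Q_1(\xi)}1_{I_1}(\xi)\,d\xi,$$

where $I_1$ is the support of $X_1$. Inside $I_2$, the sign of $f_1-f_2$ is that of $H-L_2e^Q$, with $Q=Q_2+w^2/(2\omega)$. We claim that this function has at most five zeros there.

If $Q''\le0$, then $\log H-\log L_2-Q$ is strictly convex, so there are at most two. If $Q''>0$, then $e^{Q(w)}=\int e^{w\xi/\omega}e^{Q_3(\xi)}d\xi$ for some $Q_3$ with $Q_3''<0$. Combining this identity with its derivative gives

$$L_2(w)e^{Q(w)}=\int e^{w\xi/\omega}L_3(\xi)e^{Q_3(\xi)}\,d\xi,$$

where $L_3$ is nonconstant because $L_2$ is. The function $L_1e^{Q_1}1_{I_1}-L_3e^{Q_3}$ can change sign only at the root of $L_3$, at the two ends of $I_1$, and at three further points. Its signs near $\pm\infty$ are opposite, so it has an odd number of sign changes, hence at most five. Descartes' rule proves the claim.

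It follows that $f_1-f_2$ has at most seven sign changes on $\mathbb R$. It is positive outside $I_2$, so the number is even, hence at most six. This contradicts the orthogonality.

(iii) By symmetry we may take $\kappa>0$. Rename $(\kappa,\kappa^2v,\lambda_1/\kappa,\lambda_2/\kappa^2)$ as $(\beta,v,\lambda_1,\lambda_2)$, which is a smooth change of variables. The density of $\kappa W$ is now proportional to $p(w)=w\phi(w)$ on $[\alpha,\beta]$, with $\alpha=\sqrt v$.

Let $\mathcal M(\xi)=\int_\alpha^\beta e^{\xi w}p\,dw$, and let a dot denote differentiation along a vector in the kernel of $D\Phi$. Then

$$\dot{\mathcal M}(\xi)=(d_0+d_1\xi+d_2\xi^2)\mathcal M(\xi)+O(\xi^7)$$

for some $d_0,d_1,d_2$. Comparing powers of $\xi$ gives, for every polynomial $f$ of degree at most six,

$$\int_\alpha^\beta\big[(\dot\lambda_1w+\dot\lambda_2w^2-d_0)f-d_1f'-d_2f''\big]p\,dw+\dot\beta\,p(\beta)f(\beta)-\tfrac12\dot v\,\phi(\alpha)f(\alpha)=0.\tag{3.4}$$

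Define a polynomial $P$ of degree at most three by

$$P\phi=(\dot\lambda_1w+\dot\lambda_2w^2-d_0)p+d_1p'-d_2p''.$$

Put $\Pi=(w-\alpha)(\beta-w)$, take $f=\Pi R$ with $\deg R\le4$, and integrate by parts. This yields

$$\int_\alpha^\beta\Pi RP\phi\,dw=-d_2(\beta-\alpha)\big[p(\alpha)R(\alpha)+p(\beta)R(\beta)\big].\tag{3.5}$$

Suppose $P\ne0$. Taking $R=\Pi S$ with $\deg S\le2$ shows that $P$ changes sign three times in $(\alpha,\beta)$. Hence $P(\alpha)P(\beta)<0$. On the other hand, the left side of (3.5) is positive both for $R=(w-\alpha)P$ and for $R=(\beta-w)P$. Multiplying the two identities gives

$$d_2^2\,p(\alpha)p(\beta)P(\alpha)P(\beta)>0.$$

This is impossible, since $p(\alpha),p(\beta)\ge0$.

So $P=0$. Taking $R=1$ in (3.5) gives $d_2=0$. Then $d_1=P(0)=0$, and so $d_0=\dot\lambda_1=\dot\lambda_2=0$. Finally, (3.4) gives $\dot\beta=\dot v=0$. ∎

From now on, a tilde marks quantities that belong to a second parameter $\tilde\rho$.

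**Lemma 3.2** There is an open complex rectangle $\Omega\supset[0,B]$ such that, for all $\rho,\tilde\rho\in\mathcal R$ and $\bar\kappa=\max\{|\kappa|,|\tilde\kappa|\}$,

$$\bar\kappa^5|\kappa-\tilde\kappa|+\bar\kappa^6|\zeta-\tilde\zeta|\le C|\gamma-\tilde\gamma|,\tag{3.6}$$

$$c\sup_\Omega|g-\tilde g|\le|\gamma-\tilde\gamma|\le C\max_{0\le j\le6}|(g-\tilde g)^{(j)}(0)|.\tag{3.7}$$

**Proof** Let $\mathcal Z\subset[0,1)\times\mathbb R^2$ be a compact convex set containing $\zeta(\mathcal R)$. We claim that, for $\zeta,\tilde\zeta\in\mathcal Z$ and $\max\{|\beta|,|\tilde\beta|\}=1$,

$$|\Phi(\beta,\zeta)-\Phi(\tilde\beta,\tilde\zeta)|\ge c\big(|\beta-\tilde\beta|+|\zeta-\tilde\zeta|\big).$$

Otherwise, take a convergent sequence of pairs along which the ratio of the two sides tends to zero. The two limit points have the same image under $\Phi$. This image is nonzero by Lemma 3.1(i), so neither limit has first coordinate zero. By (ii) the limits coincide, and a first order expansion at that point contradicts (iii).

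If $\bar\kappa>0$, apply the claim to $\beta=\kappa/\bar\kappa$ and $\tilde\beta=\tilde\kappa/\bar\kappa$. Its left side is at most $\sum_{j=3}^6\bar\kappa^{-j}|\gamma_j-\tilde\gamma_j|$. Since $\bar\kappa$ is bounded, (3.6) follows. The case $\bar\kappa=0$ is trivial.

For $|\operatorname{Im}\xi|<\pi/2$, the number $Ee^{\xi W}$ has positive real part, so $\psi_\zeta$ is holomorphic in that strip. Choose a bounded $\Omega$ on which $|\operatorname{Im}\kappa x|\le1$ for all $\rho\in\mathcal R$. On $\Omega$,

$$\log g(x)=\sum_{j=0}^6\frac{\gamma_jx^j}{j!}+(\kappa x)^7S(\zeta,\kappa x),$$

where $S$ is $C^1$ by Cauchy's formula. The remainders for $\rho$ and $\tilde\rho$ differ by at most $C(\bar\kappa^6|\kappa-\tilde\kappa|+\bar\kappa^7|\zeta-\tilde\zeta|)$. With (3.6), this gives the first inequality in (3.7). The second holds because $\gamma$ is a smooth function of $g(0),\dots,g^{(6)}(0)$, these numbers are bounded, and $g(0)\ge c$. ∎

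Define

$$\Lambda(a)=\int_0^a\|y(x)\|_n\,dx,\qquad\Gamma(\rho)=\big(\Lambda(a_1),\,b_1,\,\gamma_0,\dots,\gamma_6\big)\in\mathbb R^9.$$

**Theorem 3.1** (Identifiability and stability)

i. For any $u\in\mathcal U$, the mean output on $[0,T]$ determines $\rho$ within $\mathcal O$ if and only if $r\ne0$. If $r=0$, a three-parameter family through $\rho$ has the same mean output.

ii. There is $M_0=M_0(T,B,U,u_*,\mathcal R)$ such that, for all $M\ge M_0$, all $\nu\ge1$, all inputs in $\mathcal U$ and all $\rho,\tilde\rho\in\mathcal R$,

$$\|Y_\rho-Y_{\tilde\rho}\|_n\asymp|\Gamma(\rho)-\Gamma(\tilde\rho)|.\tag{3.8}$$

**Proof** (i) Given two parameters, we may take $\mathcal R$ and $B$ large enough to accommodate both. By Lemma 2.2, the output determines $m_\rho$. It therefore determines $a_1$, $b_1$ and, by analyticity, $\gamma$. If $r\ne0$, then (3.6) and (3.3) determine the remaining natural coordinates. If $r=0$, then (3.1) does not involve $\zeta$.

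(ii) By Lemma 2.3(ii), the right side of (3.8) is comparable to

$$D=\Big\|\int_{a_1}^{\tilde a_1}y(x)\,dx\Big\|_n+|b_1-\tilde b_1|+|\gamma-\tilde\gamma|.$$

It suffices to compare the left side with $D$ when $\nu=1$, since we can then square and average over episodes. With oriented integrals,

$$Y_\rho-Y_{\tilde\rho}=\int_{a_1}^{\tilde a_1}yg\,dx+\int_{\tilde b_1}^{b_1}yg\,dx+\int_{\tilde a_1}^{\tilde b_1}y\,(g-\tilde g)\,dx=:I_1+I_2+I_3.\tag{3.9}$$

We regard each term as a function of $t\in[0,T]$. Since $y\ge0$ and $g\asymp1$ on $[0,B]$, the norm $\|I_1\|_n$ is comparable to the first term of $D$. The upper bound now follows from (3.7).

Suppose that the lower bound fails for every $M_0$. Then there is a sequence of inputs and parameter pairs with $M\to\infty$, $D>0$ and $\|Y_\rho-Y_{\tilde\rho}\|_n/D\to0$. By (K) and compactness, we may assume that $y_u$, $\rho$ and $\tilde\rho$ converge. As $D$ is bounded, the two limiting parameters have the same mean output for $u_\infty$. By Lemma 2.2 they have the same diffusivity interval, which we call $[a,b]$.

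By (3.7) and Montel's theorem, we may also assume that $(g-\tilde g)/D\to f$ locally uniformly on $\Omega$, and that $g(b)(b_1-\tilde b_1)/D\to\beta_2$. Then, uniformly in $t$,

$$\frac{I_2+I_3}D\to\int y_{u_\infty}(\cdot\,;x)\,m_\infty(dx),\qquad m_\infty=\beta_2\delta_b+f1_{[a,b]}\,dx.$$

We show that $m_\infty=0$.

If $a>0$, then Lemma 2.3(i) and (ii) give $|a_1-\tilde a_1|=O(D)$. Along a subsequence, $I_1/D$ converges uniformly to $\beta_1y_{u_\infty}(\cdot\,;a)$ for some $\beta_1$. Lemma 2.2 gives $\beta_1\delta_a+m_\infty=0$. These two measures are mutually singular, so $m_\infty=0$.

If $a=0$, fix $T'<T$. For $t\le T'$ and $t'\ge(T+T')/2$, Lemma 2.3(iii) gives

$$|I_1(t)|\le C_{T'}\max\{a_1,\tilde a_1\}^{1/2}\,|I_1(t')|.$$

Average the square over the sampling times $t'$ in that range, and use $\|I_1\|_n\le CD$. It follows that $I_1/D\to0$ uniformly on $[0,T']$. Hence $\int y_{u_\infty}\,dm_\infty$ vanishes on every $[0,T']$, and Lemma 2.2 again gives $m_\infty=0$.

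In both cases $\beta_2=0$, and $f\equiv0$ by analyticity. The second inequality in (3.7) then gives $|\gamma-\tilde\gamma|/D\to0$. Also $|b_1-\tilde b_1|/D\to0$, and (3.9) gives $\|I_1\|_n/D\to0$. All three terms of $D$ are therefore $o(D)$, a contradiction. ∎

## 4. Finite Dimensional Approximation and Convergence

The scheme of [13] uses linear splines on $N_0$ equal intervals in $\eta$, and piecewise constants on a uniform $N_1\times N_2$ partition of the parameter rectangle. Put $h_N=1/\min_iN_i$.

The weak form of (2.1) is affine in $q$, so the Galerkin equations decouple over the cells $E$ of the partition. On each cell they are the spline equations with $q$ replaced by its conditional mean $\bar q(E)$. The approximate mean output $Y^N_\rho$ therefore has kernel

$$K_\rho^N=\sum_E\pi_\rho(E)\,\bar q_2(E)\,k^h_{\bar q_1(E)}.$$

Here $h=1/N_0$, the sum is over cells of positive probability, and $k_x^h$ is the kernel of the spline system with $q=(x,1)$.

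**Theorem 4.1** For every law $\pi_\rho$ on $(0,B]\times[0,B]$, discretized on a rectangle in $[0,B]^2$ that contains its support,

$$\|K_\rho^N-K_\rho\|_2\le Ch_N^2.$$

**Proof** Let $\operatorname{Re}s=1$. Then $|\arg z|<\pi/4$ and $|z|^2\ge\max\{|s|/B,1/x\}$. Put $A_0=1+h^2z^2/3$ and $A_1=1-h^2z^2/6$. The transformed nodal values satisfy $2A_0\hat\varphi_j=A_1(\hat\varphi_{j-1}+\hat\varphi_{j+1})$ at interior nodes, and

$$\frac xh(A_0\hat\varphi_0-A_1\hat\varphi_1)+\hat\varphi_0=0,\qquad\frac xh(A_0\hat\varphi_{N_0}-A_1\hat\varphi_{N_0-1})=\hat u.$$

Let

$$\varsigma=\sqrt{1+h^2z^2/12},\qquad w=\frac{hz}{2\varsigma},\qquad e^{-\theta}=\frac{1-w}{1+w}.$$

Then $A_1\cosh\theta=A_0$ and $A_1\sinh\theta=hz\varsigma$. Hence $\hat\varphi_j=\hat\varphi_0\big(\cosh j\theta+(xz\varsigma)^{-1}\sinh j\theta\big)$, and the last equation gives

$$\hat k_x^h(s)=F(xz\varsigma,R_h),\qquad R_h=\Big(\frac{1-w}{1+w}\Big)^{N_0}.$$

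This formula extends to $A_1=0$ by continuity.

The argument of $\varsigma$ lies between $0$ and $\arg z$, and $|\varsigma|\asymp1+h|z|$. Thus $\operatorname{Re}(xz\varsigma)\ge0$, $|\arg w|\le\pi/4$ and $|w|\asymp\min\{h|z|,1\}$. Consequently $|R_h|\le\exp(-c\min\{|z|,1/h\})$, and (2.3) applies uniformly.

Fix a small $c_0>0$. If $h|z|\le c_0$, then $\varsigma=1+O(h^2|z|^2)$ and $R_h=\exp(-z+O(h^2|z|^3))$. By (2.3),

$$|\hat k^h_x-\hat k_x|\le Ch^2|z|^3e^{-|z|/2}\le Ch^2/|s|.$$

If $h|z|>c_0$, then (2.3) gives

$$|\hat k_x^h|+|\hat k_x|\le \frac{Ce^{-c/h}}{h|s|}+Ce^{-|z|/2}\le Ch^2/|s|.$$

By Plancherel's theorem, $\|k_x^h-k_x\|_2\le Ch^2$ uniformly in $x\in(0,B]$.

For complex $x'$ with $|x'-x|\le x/2$, (2.3) gives $|\hat k_{x'}(s)|\le Ce^{-c|z|}$. Cauchy's estimate yields $|\partial_x^j\hat k_x(s)|\le C_jx^{-j}e^{-c|z|}\le C_j'/|s|$. So $x\mapsto k_x\in L^2(0,T)$ is smooth, with each derivative bounded on $(0,B]$. On a cell $E$, Taylor's formula gives

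$$\mathbb E[q_2k_{q_1}\mid E]-\bar q_2k_{\bar q_1}=\operatorname{Cov}(q_1,q_2\mid E)\,\partial_xk_{\bar q_1}+O(N_1^{-2})=O(h_N^2)$$

in $L^2(0,T)$. Summing over the cells with weights $\pi_\rho(E)$ completes the proof. ∎

## 5. Consistency of the Estimator and Rates of Convergence

Let $\rho$ denote the true parameter, and let $\hat\rho$ be any measurable minimizer of $\|V-Y^N_{\tilde\rho}\|_n$ over $\tilde\rho\in\mathcal R$. The exact estimator (1.1) is included as the case $h_N=0$. For the truncated normal family the criterion is continuous, so such a minimizer exists. We use the following assumptions.

(a) The errors have mean zero, and their covariance matrix has operator norm at most $\sigma^2$.

(b) The inputs $u_1,\dots,u_\nu$ belong to $\mathcal U$.

(c) $\mathcal R$ is a compact subset of $\mathcal O$ with $b_1,b_2\le B$, and $\rho\in\mathcal R$.

(d) $M\ge M_0$, with $M_0$ as in Theorem 3.1.

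Put $\delta_n=n^{-1/2}+h_N^2$. Extend the inputs by zero, and let $\Xi$ be the $L^2(0,T)$ norm of the function $\theta\mapsto n^{-1}\sum_{i,j}\varepsilon_{ij}u_i(t_j-\theta)$. By (a) and (b), $\mathbb E\,\Xi^2\le C/n$. For every $K\in L^2(0,T)$, the array $K*u=((K*u_i)(t_j))_{i,j}$ satisfies

$$|\langle\varepsilon,K*u\rangle_n|\le\Xi\|K\|_2,\qquad\|K*u\|_n\le C\|K\|_2.\tag{5.1}$$

The minimizing property of $\hat\rho$ gives

$$\|Y^N_{\hat\rho}-Y_\rho\|_n^2\le\|Y_\rho^N-Y_\rho\|_n^2+2\langle\varepsilon,Y^N_{\hat\rho}-Y^N_\rho\rangle_n.$$

With (5.1) and Theorem 4.1, this yields

$$\|Y_{\hat\rho}-Y_\rho\|_n^2\le4|\langle\varepsilon,Y_{\hat\rho}-Y_\rho\rangle_n|+C(\Xi^2+h_N^4).\tag{5.2}$$

So far the form of the family has not been used, and we first treat general families.

**Theorem 5.1** (Consistency in a general family) Assume (a) and (b). Let $\{\pi_{\tilde\rho}\}$ be a weakly continuous family of laws on $(0,B]\times[0,B]$, indexed by a compact metric space $\mathcal R\ni\rho$. If $m_{\tilde\rho}\ne m_\rho$ for all $\tilde\rho\ne\rho$, then $\hat\rho\to\rho$ in probability as $M\to\infty$ and $h_N\to0$, with $\nu\geq1$ arbitrary. If $m_{\tilde\rho}=m_\rho$ for some $\tilde\rho\ne\rho$, then for a given error law no estimator is consistent at both points.

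**Proof** The kernels $K_{\tilde\rho}$ are bounded in $L^2(0,T)$. Hence (5.1) and (5.2) give $\|Y_{\hat\rho}-Y_\rho\|_n\to0$ in probability.

Outside any neighborhood of $\rho$, the quantity $\|Y_{\tilde\rho}-Y_\rho\|_n$ is bounded away from zero for large $M$, uniformly in the inputs. It suffices to check this for $\nu=1$. If it failed, (K) and compactness would produce an input in $\mathcal U$ and a parameter $\tilde\rho\ne\rho$ with the same mean output as $\rho$, contrary to Lemma 2.2. This proves the first assertion. In the second case, the data have the same law at $\rho$ and at $\tilde\rho$. ∎

We now return to the truncated normal family.

**Lemma 5.1** Under (a)–(d), for all $A\ge1$,

$$\sup_{\rho\in\mathcal R}P_\rho\big(|\Gamma(\hat\rho)-\Gamma(\rho)|>A\delta_n\big)\le CA^{-2}.$$

**Proof** Let $Z(x)=\langle\varepsilon,y(x)\rangle_n$ for $x\in[0,B]$. Then $\mathbb EZ(x)^2\le\sigma^2\|y(x)\|_n^2/n$. For $d>0$ define

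$$S(d)=\int_{|\Lambda(x)-\Lambda(a_1)|\le d}|Z|\,dx+\int_{|x-b_1|\le d}|Z|\,dx+d\int_0^B|Z|\,dx.$$

Minkowski's inequality and the definition of $\Lambda$ give $\mathbb ES(d)^2\le Cd^2/n$. By (3.9) and (3.7),

$$|\langle\varepsilon,Y_{\tilde\rho}-Y_\rho\rangle_n|\le CS(d)\qquad\text{whenever }|\Gamma(\tilde\rho)-\Gamma(\rho)|\le d.$$

If $d/2<|\Gamma(\hat\rho)-\Gamma(\rho)|\le d$, then (3.8) and (5.2) imply $cd^2\le S(d)+\Xi^2+h_N^4$. By Markov's inequality, applied to $S(d)^2$ and to $\Xi^2+h_N^4$, this event has probability at most $C\delta_n^2/d^2$. Now sum over $d=2^kA\delta_n$, $k\ge1$. ∎

Our main theorem treats separately the part of $\rho$ that does not depend on the scale of $q_2$,

$$\vartheta=\big(\mu_1,\ \sigma_1,\ r,\ \mu_2/b_2,\ \sigma_2/b_2,\ a_2^2/b_2^2\big).$$

**Theorem 5.2** (Rates of convergence) Assume (a)–(d). For $A\ge1$ put

$$d=A\delta_n,\qquad\Delta=\min\{1,\ d|r|^{-6}\},\qquad\Delta_1=\min\Big\{e^{C/a_1}d,\ \frac1{\log(2+1/d)}\Big\},$$

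with the convention $1/0=\infty$. For every $\rho\in\mathcal R$, with probability at least $1-CA^{-2}$,

$$\|Y_{\hat\rho}-Y_\rho\|_n+|\hat b_1-b_1|\le Cd,\qquad|\hat a_1-a_1|\le C\Delta_1,\qquad|\hat\vartheta-\vartheta|\le C\Delta,\tag{5.3}$$

$$|\hat\rho-\rho|\le C\Big(\Delta_1+\frac\Delta{a_2+\sqrt\Delta}\Big).\tag{5.4}$$

The constants do not depend on $\rho$. In particular, if $n\to\infty$ and $h_N=O(n^{-1/4})$, then $|\hat\rho-\rho|$ is $O_P$ of the following rates.

| True parameter | Rate |
|---|---|
| $a_1,a_2$ bounded away from $0$, uniformly in $r$ | $\min\{1,\ n^{-1/2}\lvert r\rvert^{-6}\}$ |
| fixed, with $r\ne0$, $a_1>0$, $a_2=0$ | $n^{-1/4}$ |
| fixed, with $r\ne0$, $a_1=0$ | $1/\log n$ |

Suppose in addition that $\rho$ is a fixed interior point of $\mathcal R\subset\mathbb R^9$ with $r\ne0$, that the errors are i.i.d. from a fixed law with variance $\sigma^2$, and that $h_N=o(n^{-1/4})$. Then the eigenvalues of $G_n=[\langle\partial_kY_\rho,\partial_lY_\rho\rangle_n]_{k,l}$ are bounded away from $0$ and $\infty$, and

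$$\sqrt n\,G_n^{1/2}(\hat\rho-\rho)\Rightarrow N(0,\sigma^2I_9).\tag{5.5}$$

**Proof** By Lemma 5.1, we may work on the event $|\Gamma(\hat\rho)-\Gamma(\rho)|\le d$. The first bound in (5.3) follows from (3.8).

Let $\ell=|\hat a_1-a_1|$. The upper half of the interval between $a_1$ and $\hat a_1$ lies in $x\ge\max\{a_1,\ell\}/2$. Lemma 2.3(i) therefore gives

$$c\,\ell\exp\big(-C/\max\{a_1,\ell\}\big)\le d.$$

Since $\ell\le B$, this implies $\ell\le C\Delta_1$.

By (3.6) and $|\kappa|\asymp|r|$, the errors in $\kappa$ and $\zeta$ are at most $C\Delta$. By (3.3), so are those in $e_0,e_1,e_2$. This proves the bound for $\vartheta$. From $|\hat\alpha^2-\alpha^2|\le C\Delta$ we obtain $|\hat\alpha-\alpha|\le C\Delta/(\alpha+\sqrt\Delta)$. On $\mathcal R$, the parameter $\rho$ is a Lipschitz function of the natural coordinates and $\alpha\asymp a_2$. Hence (5.4) follows.

We turn to (5.5). The preceding deductions are deterministic and hold for every $d>0$. At an interior point with $r\ne0$, together with (3.8), they show that

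$$|\tilde\rho-\rho|\le C_\rho\|Y_{\tilde\rho}-Y_\rho\|_n,\qquad\tilde\rho\in\mathcal R.$$

The map $\tilde\rho\mapsto K_{\tilde\rho}\in L^2(0,T)$ is smooth near $\rho$. Letting $\tilde\rho\to\rho$ bounds $G_n$ from below, and (5.1) bounds it from above.

By Theorem 4.1, $\sqrt n\,(K^N_{\rho+w/\sqrt n}-K_\rho)=w\cdot\nabla K_\rho+o(1)$ in $L^2(0,T)$, uniformly for bounded $w\in\mathbb R^9$. Put $s_n=\sqrt n\langle\varepsilon,\nabla Y_\rho\rangle_n$. Then (5.1) gives, with the same uniformity,

$$n\big(\|V-Y^N_{\rho+w/\sqrt n}\|_n^2-\|\varepsilon\|_n^2\big)=w^TG_nw-2w^Ts_n+o_P(1).$$

Both $\sqrt n(\hat\rho-\rho)$ and $G_n^{-1}s_n$ are $O_P(1)$. Comparing the criterion at these two values of $w$ shows that they differ by $o_P(1)$. The entries of $\nabla Y_\rho$ are uniformly bounded, so the Lindeberg theorem gives $G_n^{-1/2}s_n\Rightarrow N(0,\sigma^2I_9)$. This proves (5.5). ∎

We now show that the rates cannot be improved. Call $\rho$ and $\tilde\rho$ *indistinguishable* if the corresponding laws of the data are within $1/2$ in total variation. Any estimator of a function $f(\rho)$ then errs by at least $|f(\rho)-f(\tilde\rho)|/2$, with probability at least $1/4$, at one of the two points.

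**Theorem 5.3** (Optimality) Assume (b)–(d), with i.i.d. $N(0,\sigma^2)$ errors and $\sigma>0$. Let $\mathcal R_0$ be a compact subset of the interior of $\mathcal R$ relative to $\mathcal O$. For all large $n$ and every $\rho\in\mathcal R_0$, each of the following holds for some $\tilde\rho\in\mathcal R$ indistinguishable from $\rho$. The constants may depend on $\mathcal R_0$.

i. If $a_2>0$ throughout $\mathcal R_0$, then $|\tilde r|\ge|r|/2$ and
$$|\tilde\rho-\rho|\asymp|\tilde\vartheta-\vartheta|\asymp\min\{1,\ n^{-1/2}|r|^{-6}\}.$$

ii. If $a_2=0$, then $\tilde a_2\asymp n^{-1/4}$.

iii. If $a_1=0$, then $\tilde a_1\asymp1/\log n$, and $(\tilde b_2,\tilde\mu_2,\tilde\sigma_2)=(1-\ell)(b_2,\mu_2,\sigma_2)$ with $\ell\asymp1/\log n$.

iv. Any one prescribed coordinate of $\tilde\rho-\rho$ is of exact order $n^{-1/2}$.

In (ii)–(iv), $|\tilde\rho-\rho|$ has the stated order as well.

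**Proof** By Pinsker's inequality and (3.8), the total variation distance is at most

$$\frac{\sqrt n}{2\sigma}\|Y_\rho-Y_{\tilde\rho}\|_n\le C\sqrt n\,|\Gamma(\rho)-\Gamma(\tilde\rho)|.$$

It therefore suffices to make $|\Gamma(\rho)-\Gamma(\tilde\rho)|$ at most a small multiple of $n^{-1/2}$. Sufficiently small changes of the natural coordinates keep $\tilde\rho$ in $\mathcal R$.

(i) By Lemma 3.1(iii), the inverse function theorem and compactness, there is $t_0>0$ such that for $0<t\le t_0$ we can solve

$$\Phi(\beta,\tilde\zeta)=\Phi(1,\zeta)+(0,0,0,t),\qquad|\beta-1|+|\tilde\zeta-\zeta|\asymp t.$$

The first three equations read $\beta^jc_j(\tilde\zeta)=c_j(\zeta)$ for $j=3,4,5$. With Lemma 3.1(i), they give $|\beta-1|\le C|\tilde\zeta-\zeta|$. Hence $|\tilde\zeta-\zeta|\asymp t$.

Set $\tilde\kappa=\beta\kappa$, and keep $a_1,b_1,\gamma_0,\gamma_1,\gamma_2$ fixed. Since $\alpha$ is bounded below, the natural coordinates move by $O(t)$. As $\zeta$ is a smooth function of $\vartheta$, we obtain $|\tilde\rho-\rho|\asymp|\tilde\vartheta-\vartheta|\asymp t$. Also $\tilde r=r(1+O(t))$.

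By (3.3), the only component of $\Gamma$ that changes is $\gamma_6$, and it changes by $\kappa^6t$. Take $t=c\min\{1,n^{-1/2}|r|^{-6}\}$ with $c$ small.

(ii) Take $\tilde\alpha=cn^{-1/4}$ and fix the other natural coordinates. Since $\gamma$ is Lipschitz in $v=\alpha^2$, the change in $\Gamma$ is at most $Cc^2n^{-1/2}$.

(iii) Take $\tilde a_1=1/(4T\log n)$ and fix the other natural coordinates. Only the first component of $\Gamma$ changes, and $\Lambda(\tilde a_1)\le C/n$ by Lemma 2.3(i). By (3.2), $b_2-\tilde b_2\asymp\tilde a_1$. The ratios $\mu_2/b_2$ and $\sigma_2/b_2$ are unchanged.

(iv) Increase the given coordinate by $cn^{-1/2}$, and use that $\Gamma$ is Lipschitz in $\rho$. ∎

**Corollary 5.1** (Threshold for consistency) Assume (b)–(d), with i.i.d. $N(0,\sigma^2)$ errors and $\sigma>0$. Suppose that $\mathcal R\subset\mathbb R^9$ has an interior point with $r=0$, and let $0<r_n\to0$. An estimator of $\rho$ that is uniformly consistent over $\{\rho\in\mathcal R:|r|\ge r_n\}$ exists if and only if $nr_n^{12}\to\infty$. In that case $\hat\rho$ is such an estimator whenever $h_N=o(r_n^3)$.

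**Proof** By (5.4), $\hat\rho$ is uniformly consistent when $\delta_nr_n^{-6}\to0$. Conversely, suppose that $nr_n^{12}$ is bounded along a subsequence. Apply Theorem 5.3(i) at the given interior point with its correlation changed to $2r_n$. This produces indistinguishable pairs in the stated set whose distance is bounded away from zero. ∎

## 6. Consequences for the Published Numerical Results

The fit reported in [13] has $a_1=a_2=0.0000$, $b_1=1.4850$, $b_2=2.0363$, $\mu_1=0.6318$ and $\mu_2=1.0295$. Its variance parameters are $0.0259$ and $0.1232$, and its covariance parameter is $0.0077$. Thus $r\approx0.136$.

Suppose that these are the true values, that $\mathcal R$ contains a neighborhood of them in $\mathcal O$, and that $h_N=O(n^{-1/4})$. By Theorem 3.1, the parameter is identifiable. Under (a)–(d), Theorem 5.2 gives three different rates. By Theorem 5.3, each is locally minimax optimal for Gaussian errors.

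| Coordinates | Rate |
|---|---|
| $b_1,\ \mu_1,\ \sigma_1,\ r$ | $n^{-1/2}$ |
| $a_2$ | $n^{-1/4}$ |
| $a_1,\ b_2,\ \mu_2,\ \sigma_2$ | $1/\log n$ |

The logarithmic rate has a physical cause. Members of the population with very small diffusivity contribute almost nothing to the TAC before time $T$. Removing them, and lowering the gain of the others in proportion, leaves the mean output almost unchanged.

## 7. Discussion and Concluding Remarks

Under (a)–(d), and with a fine enough mesh, pooled data determine the mean TAC curve at rate $n^{-1/2}$ everywhere in $\mathcal R$. They reveal the shape of the gain distribution only through its correlation with the diffusivity, and one direction of that shape first appears at order $r^6$. A close fit to the mean curve therefore does not by itself validate credible bands computed from the fitted law, especially when $|r|$ is small.

The results have three limitations. The threshold $M_0$ and the lower constant in (3.8) come from compactness and are not explicit, so the theorems do not give a numerical sample size. Optimality is proved in the three regimes of Theorem 5.2, and we do not claim that (5.4) is sharp when $r$ and $a_2$ tend to zero together. Finally, the rates assume that the truncated normal model is correctly specified. Their behavior under misspecification remains open.
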